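# A short proof that dilated prox functions for sequential games are nice

Claude

*Autonomous unpublished manuscript*

**Abstract.** Hoda, Gilpin and Peña showed that nice prox functions for simplices can be assembled into a nice prox function for the strategy polytope of a sequential game. We show that the hard part of their theorem, strong convexity, follows from the easy part, the recursion that solves the prox subproblem. The argument also gives a best possible strong convexity parameter in the maximum norm.

## 1. Introduction

Smoothing methods for zero-sum sequential games need a *nice* prox function on each player's strategy polytope: a strongly convex function whose linear perturbations are cheap to minimize. The main theorem of Hoda, Gilpin and Peña [5, Theorem 4.1] (see also [6]) supplies one. It takes a prox function at each information set, dilates it by the probability of the preceding sequence, and adds the results.

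The difficulty is strong convexity, since each dilated term is linear along rays and has a denominator that can vanish. The proof in [5] differentiates these terms, estimates differences of gradients by induction on the depth, and reaches the boundary by a limit. Farina, Kroer and Sandholm [4] gave a simpler proof in a more general setting, also formulating strong convexity through gradients on the relative interior.¹ Explicit parameters are known for special weights [3] and for the entropy [2, 4, 8].

We examine the maximizer in the prox subproblem instead. By standard duality, recalled in Section 3, a convex function is strongly convex exactly when this maximizer is a Lipschitz function of the linear term. The recursion that computes the maximizer never divides. It only adds and composes Lipschitz maps and multiplies numbers in $[0,1]$. Its output is therefore Lipschitz, and strong convexity follows. Section 4 gives the details, which require no gradient or Hessian estimates.

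The closest precedent for this method is the work of Müller, Nesterov and Shikhman [10]. They prove strong convexity of prox functions on a simplex, including nested logit ones, by bounding the Hessian of the conjugate. The smoothness of similar recursions was noted by Mensch and Blondel [9] for dynamic programs.

The rest of the paper is not needed for the theorem. Section 5 shows that the same argument yields iteration bounds for uniform games. Appendix A gives a second short proof of strong convexity that uses no cited result.

¹ This description follows the definitions and summary in [4]. We have not compared the two proofs line by line.

## 2. Sequential games

We use the sequence form [13], in the notation of [5]. Fix a player with perfect recall in a finite game. Let $U\neq\emptyset$ be her information sets and $S$ her sequences of choices, including the empty sequence $\varepsilon$.

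For $u\in U$, let $\sigma_u$ be the sequence leading to $u$, and let $u^+$ consist of the extensions of $\sigma_u$ by one choice at $u$. The sets $u^+$ are nonempty and partition $S\setminus\{\varepsilon\}$. Put $\iota(s)=\{u:\sigma_u=s\}$. We write $\mathbf x(u^+)$ for the restriction of a vector to $u^+$, and $\Delta(u^+)$ for the probability simplex on $u^+$.

The player's *complex* is the polytope of *realization plans*

$$Q=\Big\{\mathbf x\in\mathbb R^S_+ : x(\varepsilon)=1,\ \sum_{s\in u^+}x(s)=x(\sigma_u)\text{ for all }u\in U\Big\}.$$

In a two-player zero-sum game with complexes $Q_1,Q_2$ and payoff matrix $A$, the equilibria are the saddle points of $\langle A\mathbf y,\mathbf x\rangle$ on $Q_1\times Q_2$.

## 3. Smoothing techniques

Let $f$ be a continuous function on a nonempty compact convex set $K\subseteq\mathbb R^n$. It is *strongly convex with parameter* $\rho>0$ for a norm $\|\cdot\|$ if

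$$f(\alpha\mathbf x+(1-\alpha)\mathbf y)\le\alpha f(\mathbf x)+(1-\alpha)f(\mathbf y)-\tfrac12\rho\,\alpha(1-\alpha)\|\mathbf x-\mathbf y\|^2\tag{1}$$

for all $\mathbf x,\mathbf y\in K$ and $\alpha\in[0,1]$. Changing the norm affects only the parameter. Define

$$\operatorname{smax}(f,\mathbf g)=\max_{\mathbf x\in K}\{\langle\mathbf g,\mathbf x\rangle-f(\mathbf x)\},$$

and let $\operatorname{sargmax}(f,\mathbf g)$ be the maximizer when it is unique. Following [5], call $f$ a *nice prox function* if:

1. it is continuous and strongly convex on $K$, and differentiable (along the affine hull) in the relative interior of $K$;
2. its minimum is zero;
3. $\operatorname{smax}(f,\cdot)$ and $\operatorname{sargmax}(f,\cdot)$ are easily computable.

The motivation for this definition is the following result, which we use only in Section 5.

**Theorem 3.1** (Nesterov [11]). *Given nice prox functions for $Q_1,Q_2$ with parameters $\rho_1,\rho_2$ and maxima $D_1,D_2$, the excessive gap method has, after $N$ iterations, duality gap at most*

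$$\frac{4\|A\|}{N+1}\sqrt{\frac{D_1D_2}{\rho_1\rho_2}},\qquad\text{where }\|A\|=\max\{\langle A\mathbf y,\mathbf x\rangle:\|\mathbf x\|,\|\mathbf y\|\le1\}.$$

Our one tool is the textbook duality between strong convexity and smoothness.

**Proposition 3.2** (see [1, Theorem 5.26]). *A continuous convex function $f$ on $K$ satisfies (1) if and only if the maximizer is unique for every $\mathbf g$ and*

$$\|\operatorname{sargmax}(f,\mathbf g)-\operatorname{sargmax}(f,\mathbf h)\|\le\rho^{-1}\|\mathbf g-\mathbf h\|_*\quad\text{for all }\mathbf g,\mathbf h\in\mathbb R^n,$$

*where $\|\cdot\|_*$ is the dual norm.*

The usual wording is that a proper closed convex function is $\rho$-strongly convex exactly when its conjugate has a $\rho^{-1}$-Lipschitz gradient. To translate, extend $f$ by $+\infty$ outside $K$. Its conjugate is then $\operatorname{smax}(f,\cdot)$, whose subdifferential is the set of maximizers [1, Corollary 4.21].

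From now on $\|\cdot\|_r$ denotes the $\ell_r$ norm.

## 4. Prox functions for the complex

### 4.1. The structure of complexes

A *behavioral strategy* $\mathbf z$ assigns a point $\mathbf z_u\in\Delta(u^+)$ to each $u\in U$. It generates a plan $\mathbf x\in Q$ by

$$x(\varepsilon)=1,\qquad\mathbf x(u^+)=x(\sigma_u)\,\mathbf z_u.\tag{2}$$

Every plan arises this way: take $\mathbf z_u=\mathbf x(u^+)/x(\sigma_u)$ if $x(\sigma_u)>0$, and any $\mathbf z_u$ otherwise.

Let $P(s)$ be the set of information sets at which the choices in $s$ are made. By (2), $x(s)$ is a product with one factor for each $u\in P(s)$, namely the entry of $\mathbf z_u$ for the choice made there.

### 4.2. Constructing prox functions for complexes

For each $u$, let $\psi_u$ be a nice prox function for $\Delta(u^+)$, with parameter $\rho_u$ for $\|\cdot\|_\infty$. With $\mathbf x$ and $\mathbf z$ related by (2), define

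$$d(\mathbf x)=\sum_{u\in U}x(\sigma_u)\,\psi_u(\mathbf z_u).\tag{3}$$

Terms with $x(\sigma_u)=0$ vanish, so the value does not depend on the choice of $\mathbf z$.

This is the function $d_t$ of [5, (15)–(16)], written as a single sum. The functions $d_i$ defined there are (3) for the complexes obtained by keeping only sequences of length at most $i$. The following statement therefore covers all of them.

**Theorem 4.1.** *The function $d$ is a nice prox function for $Q$. It is strongly convex for $\|\cdot\|_\infty$ with parameter $1/R$, where*

$$R=\max_{s\in S}\sum_{u\in P(s)}\frac1{\rho_u}.$$

*Computing $\operatorname{smax}(d,\mathbf g)$ and $\operatorname{sargmax}(d,\mathbf g)$ takes one evaluation of the corresponding maps for each $\psi_u$ and $O(|S|)$ further arithmetic operations.*

The computation is the recursion of [5]. Given $\mathbf g\in\mathbb R^S$, work from long sequences to short ones and set

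$$\bar g(s)=g(s)+\sum_{u\in\iota(s)}\operatorname{smax}\big(\psi_u,\bar{\mathbf g}(u^+)\big),\qquad\mathbf z^{\mathbf g}_u=\operatorname{sargmax}\big(\psi_u,\bar{\mathbf g}(u^+)\big).\tag{4}$$

Then let $\mathbf x^{\mathbf g}$ be the plan that $\mathbf z^{\mathbf g}$ generates through (2). We divide the proof into three lemmas.

**Lemma 4.2.** *The function $d$ is convex and continuous on $Q$, and differentiable in its relative interior.*

**Lemma 4.3.** *We have $\operatorname{smax}(d,\mathbf g)=\bar g(\varepsilon)$, and $\mathbf x^{\mathbf g}$ is the unique maximizer. Moreover, $\min_Q d=0$.*

**Lemma 4.4.** *For all $\mathbf g,\mathbf h\in\mathbb R^S$, we have $\|\mathbf x^{\mathbf g}-\mathbf x^{\mathbf h}\|_\infty\le R\,\|\mathbf g-\mathbf h\|_1$.*

*Proof of Theorem 4.1.* By the lemmas, $d$ is continuous and convex, and its maximizer is unique and $R$-Lipschitz. Proposition 3.2 gives strong convexity with parameter $1/R$. Lemmas 4.2 and 4.3 give the other properties, and the operation count is read off from (2) and (4). □

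The next example illustrates the construction and shows that $1/R$ cannot be increased in general.

**Example 1.** A player decides up to $t$ times whether to stop or continue. Let $\theta_j$ be her probability of stopping at the $j$th decision, and take $\psi_j=\frac12\rho_j\theta_j^2$. Then $R=\sum_j1/\rho_j$ and

$$d=\tfrac12\sum_{j=1}^t\rho_j\theta_j^2\prod_{i<j}(1-\theta_i).$$

The plan $\mathbf x^0$ that never stops minimizes $d$. If $d$ has parameter $\rho$, then (1) with $\alpha\downarrow0$ gives $d(\mathbf x)\ge\frac12\rho\|\mathbf x-\mathbf x^0\|_\infty^2$. For $\theta_j=\eta/\rho_j$ with $\eta>0$ small,

$$d(\mathbf x)\le\tfrac12R\eta^2,\qquad\|\mathbf x-\mathbf x^0\|_\infty\ge1-\prod_j(1-\theta_j)=R\eta+O(\eta^2).$$

Hence $\rho\le1/R$. □

*Proof of Lemma 4.2.* Each term of (3) is a function $(a,a\mathbf p)\mapsto a\psi_u(\mathbf p)$, with $a\ge0$ and $\mathbf p\in\Delta(u^+)$, evaluated at $(x(\sigma_u),\mathbf x(u^+))$. This function is positively homogeneous. It is also subadditive, because

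$$(a+b)\,\psi_u\Big(\frac{a\mathbf p+b\mathbf q}{a+b}\Big)\le a\psi_u(\mathbf p)+b\psi_u(\mathbf q)\qquad(a+b>0).$$

So it is convex. It is continuous where $a>0$, and also at $a=0$ because $\psi_u$ is bounded.

The uniform strategy generates a plan with all entries positive. Hence every point in the relative interior of $Q$ has positive entries. There $\mathbf x(u^+)/x(\sigma_u)$ is a smooth map into the relative interior of $\Delta(u^+)$, and the chain rule gives differentiability. □

The next proof is a telescoping argument, of the kind familiar from the performance difference lemma for Markov decision processes [7].

*Proof of Lemma 4.3.* Put $v_u=\operatorname{smax}(\psi_u,\bar{\mathbf g}(u^+))$, and let $\mathbf z$ generate $\mathbf x\in Q$. Evaluating $\langle\bar{\mathbf g},\mathbf x\rangle$ once by (4) and once by (2) gives

$$\langle\mathbf g,\mathbf x\rangle+\sum_ux(\sigma_u)v_u=\bar g(\varepsilon)+\sum_ux(\sigma_u)\langle\bar{\mathbf g}(u^+),\mathbf z_u\rangle.$$

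Therefore

$$\langle\mathbf g,\mathbf x\rangle-d(\mathbf x)=\bar g(\varepsilon)-\sum_ux(\sigma_u)\Big[v_u-\langle\bar{\mathbf g}(u^+),\mathbf z_u\rangle+\psi_u(\mathbf z_u)\Big].$$

Each bracket is nonnegative and vanishes exactly when $\mathbf z_u=\mathbf z_u^{\mathbf g}$. So the left side is at most $\bar g(\varepsilon)$. Equality holds exactly when $\mathbf x(u^+)=x(\sigma_u)\mathbf z^{\mathbf g}_u$ for all $u$, that is, when $\mathbf x=\mathbf x^{\mathbf g}$.

For $\mathbf g=\mathbf 0$, the recursion gives $\bar{\mathbf g}=\mathbf 0$ because $\min\psi_u=0$. Hence $\min_Qd=0$. □

*Proof of Lemma 4.4.* The function $\operatorname{smax}(\psi_u,\cdot)$ is a maximum of affine functions with slopes in a simplex. It is thus 1-Lipschitz for $\|\cdot\|_\infty$, and so also for $\|\cdot\|_1$. By (4),

$$|\bar g(s)-\bar h(s)|\le|g(s)-h(s)|+\sum_{u\in\iota(s)}\ \sum_{s'\in u^+}|\bar g(s')-\bar h(s')|.$$

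Iterating, the left side is at most the sum of $|g-h|$ over all sequences that begin with $s$. No sequence begins with two different members of $u^+$, so $\|\bar{\mathbf g}(u^+)-\bar{\mathbf h}(u^+)\|_1\le\|\mathbf g-\mathbf h\|_1$. Proposition 3.2, applied to $\psi_u$, now gives

$$\|\mathbf z_u^{\mathbf g}-\mathbf z_u^{\mathbf h}\|_\infty\le\|\mathbf g-\mathbf h\|_1/\rho_u.$$

A product of numbers in $[0,1]$ changes by at most the sum of the absolute changes in its factors. Hence

$$|x^{\mathbf g}(s)-x^{\mathbf h}(s)|\le\sum_{u\in P(s)}\|\mathbf z_u^{\mathbf g}-\mathbf z_u^{\mathbf h}\|_\infty\le R\,\|\mathbf g-\mathbf h\|_1.\qquad\square$$

**Remark 4.5.** The weighted version [5, Remark 4.5] is a special case. For $w_u>0$, the function $w_u\psi_u$ is nice with parameter $w_u\rho_u$, since its subproblem at $\mathbf g$ is $w_u$ times that of $\psi_u$ at $\mathbf g/w_u$.

**Remark 4.6.** If all $\rho_u=1$ and the longest sequence has length $t$, the theorem gives parameter $1/t$. The estimate [5, (27)] loses a factor of at least two at every level.

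## 5. Complexity results

To bound the number of iterations, we repeat the proof of Lemma 4.4 in the $\ell_1$ and $\ell_2$ norms. Suppose that sequences have length at most $t$, that $|\iota(s)|\le k$ for all $s$, and that $|u^+|\le n$ for all $u$. The uniform complexes $\mathcal Q(n,k,b,t)$ of [5] satisfy these conditions. Let $S^i$ be the set of sequences of length $i$, and put $T=k+k^2+\dots+k^t$.

**Theorem 5.1.** *Let $r\in\{1,2\}$. For each $u$, let $\varphi_u$ be a nice prox function for $\Delta(u^+)$ with parameter 1 for $\|\cdot\|_r$ and maximum at most $\xi$. Take $\psi_u=k^{-i}\varphi_u$ when $u^+\subseteq S^i$. Then $\max_Qd\le t\xi$, and $d$ has parameter $1/(tT^{2/r})$ for $\|\cdot\|_r$.*

*Proof.* For $\mathbf x\in Q$, induction on $i$ gives

$$\sum_{u:\,u^+\subseteq S^i}x(\sigma_u)=\sum_{s\in S^i}x(s)\le k^i.\tag{5}$$

So each level contributes at most $\xi$ to $d$.

Let $\|\cdot\|_*$ be dual to $\|\cdot\|_r$, and set

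$$\delta=\|\mathbf g-\mathbf h\|_*,\qquad B_i=\|(\bar{\mathbf g}-\bar{\mathbf h})(S^i)\|_*,\qquad F_i=\|(\mathbf x^{\mathbf g}-\mathbf x^{\mathbf h})(S^i)\|_r,$$

with $B_{t+1}=F_0=0$. The sum in (4) has at most $k$ terms, each 1-Lipschitz. Hölder's inequality therefore gives $B_i\le\|(\mathbf g-\mathbf h)(S^i)\|_*+k^{1/r}B_{i+1}$. Iterating and applying Hölder's inequality again, for $1\le i\le t$,

$$k^{i/r}B_i\le\sum_{j=i}^tk^{j/r}\|(\mathbf g-\mathbf h)(S^j)\|_*\le T^{1/r}\delta.\tag{6}$$

By (2),

$$(\mathbf x^{\mathbf g}-\mathbf x^{\mathbf h})(u^+)=\big(x^{\mathbf g}(\sigma_u)-x^{\mathbf h}(\sigma_u)\big)\mathbf z_u^{\mathbf h}+x^{\mathbf g}(\sigma_u)\big(\mathbf z_u^{\mathbf g}-\mathbf z_u^{\mathbf h}\big).$$

Collect these blocks over all $u^+\subseteq S^i$. The first terms form a vector of norm at most $k^{1/r}F_{i-1}$. Proposition 3.2 gives $\|\mathbf z_u^{\mathbf g}-\mathbf z_u^{\mathbf h}\|_r\le k^i\|(\bar{\mathbf g}-\bar{\mathbf h})(u^+)\|_*$. So the second terms form a vector of norm at most $k^{2i/r}B_i$, by (5) if $r=1$ and by $x^{\mathbf g}(\sigma_u)\le1$ if $r=2$. With (6), this yields

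$$F_i\le k^{1/r}F_{i-1}+k^{i/r}T^{1/r}\delta.$$

Thus $F_i\le i\,k^{i/r}T^{1/r}\delta$, and $\|\mathbf x^{\mathbf g}-\mathbf x^{\mathbf h}\|_r\le tT^{2/r}\delta$. Proposition 3.2 completes the proof. □

On a simplex with $m\le n$ vertices, the entropy $\ln m+\sum_jz_j\ln z_j$ satisfies the hypothesis with $r=1$ and $\xi=\ln n$, by Pinsker's inequality. The Euclidean function $\frac12\sum_j(z_j-1/m)^2$ satisfies it with $r=2$ and $\xi=\frac12$. Theorem 3.1 then gives the following bounds.

**Corollary 5.2.** *If both players' complexes satisfy the conditions above, then $\lceil4G\|A\|/\epsilon\rceil$ iterations suffice for duality gap at most $\epsilon$, where:*

- *for the entropy, $G=t^2T^2\ln n$ and $\|A\|=\max|A_{ij}|$;*
- *for the Euclidean function, $G=\frac12t^2T$ and $\|A\|$ is the spectral norm.*

For fixed $k$ and $n$, these constants grow like $k^{2t}$ and $k^t$, up to factors polynomial in $t$. Those in [5, Corollaries 5.7 and 5.9] grow like $((k+1)^2+1)^t$ and $(k+2)^t$. For the entropy, an analysis specific to that function gives sharper results [2].

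## Appendix A. Strong convexity without duality

Here we obtain the parameter $1/R$ directly from (1), in place of Proposition 3.2 and Lemma 4.4. The first step resembles [12, Proposition D.2], which treats Markov decision processes whose state probabilities are bounded away from zero. We need no such bound, because the same factor $\min(a,b)$ appears in both estimates below.

Let the strategies $\mathbf p,\mathbf q$ generate $\mathbf x,\mathbf y\in Q$. Let $0<\alpha<1$ and $\beta=1-\alpha$. At an information set $u$, write

$$a=x(\sigma_u),\qquad b=y(\sigma_u),\qquad m=\alpha a+\beta b\le1,\qquad\delta_u=\min(a,b)\,\|\mathbf p_u-\mathbf q_u\|_\infty.$$

If $m>0$, then (1) bounds the $u$-term of $d(\alpha\mathbf x+\beta\mathbf y)$:

$$m\,\psi_u\Big(\frac{\alpha a\mathbf p_u+\beta b\mathbf q_u}{m}\Big)\le\alpha a\,\psi_u(\mathbf p_u)+\beta b\,\psi_u(\mathbf q_u)-\tfrac12\rho_u\alpha\beta\,\frac{ab}{m}\|\mathbf p_u-\mathbf q_u\|_\infty^2.$$

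Here $ab/m\ge\min(a,b)^2$. If $m=0$, then $a=b=\delta_u=0$ and $u$ contributes nothing. Summing over $u$ gives

$$d(\alpha\mathbf x+\beta\mathbf y)\le\alpha d(\mathbf x)+\beta d(\mathbf y)-\tfrac12\alpha\beta\sum_u\rho_u\delta_u^2.\tag{7}$$

Next, the identities

$$a\mathbf p_u-b\mathbf q_u=(a-b)\mathbf p_u+b(\mathbf p_u-\mathbf q_u)=(a-b)\mathbf q_u+a(\mathbf p_u-\mathbf q_u)$$

show that $|x(s)-y(s)|\le|x(\sigma_u)-y(\sigma_u)|+\delta_u$ for $s\in u^+$. Add these inequalities along the path to any $s\in S$, starting from $x(\varepsilon)=y(\varepsilon)$. By the Cauchy–Schwarz inequality,

$$|x(s)-y(s)|^2\le\Big(\sum_{u\in P(s)}\delta_u\Big)^2\le R\sum_u\rho_u\delta_u^2.$$

Together with (7), this is (1) for $d$, with the norm $\|\cdot\|_\infty$ and $\rho=1/R$. □
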